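# Running-Minimum Priorities for Multi-Class Queueing Systems with Model Ambiguity: The Ratchet Effect and Tight Bounds

Claude

*Autonomous unpublished manuscript*

A natural way to schedule a multi-class queue with unknown service rates is the E$c\mu$ rule, which serves the class with the largest posterior mean of $c\mu$. We ask whether this rule remains safe when customers arrive over time. We consider one preemptive server, exponential service times and arbitrary arrivals, and compare with the $c\mu$ rule that knows the rates. We show that correcting its own underestimates can ruin the E$c\mu$ rule. With $n$ classes and little or no discounting, it can lose a factor $\exp(\Omega(n/\ln n))$ at fixed true rates, even when all candidate rates are arbitrarily close. Ranking each class by the *lowest* posterior mean it has had so far removes this effect and changes nothing in a clearing system. Started from a flat prior, the new rule loses at most a factor $(\frac12+o(1))\ln N$ with $N$ customers, for all costs, rates and discount rates. No policy improves the constant $\frac12$. For undiscounted clearing systems, the corresponding optimal factor is exactly $\pi/2$.

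*Key words*: Model Ambiguity, $c\mu$ Rule, Bayesian Learning, Competitive Analysis

## 1. Introduction

Hospitals, call centers and factories must often prioritize classes of customers before their service rates are known. Bren and Saghafian (2018) propose to learn the rates while following the E$c\mu$ rule, and to choose its prior through percentile optimization. Their main analysis concerns a *clearing system*, in which all customers are present at the start. For their Emergency Department application, they use the same rule with time-varying arrivals.

This step hides a choice. In a clearing system, it makes no difference whether a class is ranked by its current estimate or by its lowest estimate so far. With arrivals, these are different policies. The first seems obviously better, since the second never forgives an unlucky start. We ask which of them is robust, and how much any policy must lose by not knowing the rates.

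Our findings are as follows.

1. The E$c\mu$ rule suffers from a *ratchet effect*, in which harmless misrankings compound. For gamma priors, and for finite priors that allow a rate below the true one, its undiscounted cost can be $\exp(\Omega(n/\ln n))$ times the informed cost (Theorem 1).
2. The running-minimum rule is within a factor $\Delta^2$ of the informed cost whenever each rate is known to within a factor $\Delta$ (Proposition 2).
3. When nothing is known about the rates, the best possible factor for $N$ customers is $\frac12\ln N+O(\ln\ln N)$. The running-minimum rule with a flat prior attains it (Theorem 2). Without arrivals and discounting, the best factor is $\pi/2$ (Theorem 3).
4. With a more optimistic prior, the rule is within a factor $1+\delta$, up to an overhead of $O(\ln N/\delta)$ customers per non-empty queue. For fixed small $\delta$, this order is optimal (Theorem 4).

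The upper bounds need no stability condition and no gap between the $c\mu$ values.

Section 2 reviews related work, and Section 3 describes the model. Section 4 presents the ratchet effect and its repair. Section 5 gives the tight bounds, Section 6 treats congested systems, and Section 7 concludes. Proofs are in the Appendix.

## 2. Literature Review

With known rates, the $c\mu$ rule is optimal under arbitrary arrivals (Buyukkoc et al. (1985)). Bayesian clearing systems are studied by Hamada and Glazebrook (1993) and Marbán et al. (2011). Krishnasamy et al. (2018) prove that the empirical $c\mu$ rule has bounded regret in a stable single-server queue with stationary arrivals. Their constant depends on the instance, and Theorem 1 shows that rules of this type can behave very differently in the worst case. Bae and Lee (2026) obtain regret bounds for context-dependent rates that depend on the capacity slack.

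Merlis et al. (2023) are closest to our benchmark. They study clearing systems with equal costs and $m$ customers per class. They obtain excess costs of order $m^{3/2}\sqrt{\ln m}$, ignoring the dependence on other parameters. Theorem 4 allows arrivals, unequal costs and discounting, and shows that a logarithm is then necessary. They also give instances on which the informed rule costs about 1.274 times the clairvoyant optimum, while round robin costs about twice that optimum. This anticipates the lower bound in Theorem 3. Our contribution there is the matching upper bound for all costs.

Non-clairvoyant scheduling compares with a scheduler that knows the realized service times. For equal costs, the optimal randomized ratio is $\Theta(\ln N)$ (Motwani et al. (1994), Becchetti and Leonardi (2004)). For unequal costs, constant ratios are known with a faster server (Bansal and Dhamdhere (2007); see Lindermayr (2026) for recent work). Theorem 2 uses a server of the same speed and identifies the leading constant for exponential service times. Its lower bound holds against a benchmark that knows only the rates.

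We borrow several ideas. The running minimum of an index is the *prevailing charge* of Weber (1992). Lemma 1 is a version of the greedy argument for polymatroids (Edmonds (1970)). A related use of non-increasing prices appears in arXiv:2612.44681. Comparing servers of different speeds goes back to Kalyanasundaram and Pruhs (2000). Here it is only a device in the proof, and we remove it by a change of measure.

## 3. The Multi-Class Queueing Control Problem with Arrivals

There are $n$ classes and at most $N$ customers. Class $i$ has a known holding cost $c_i>0$ and an unknown service rate $\mu_i>0$. We write $\gamma_i=c_i\mu_i$, and a customer inherits $c$, $\mu$ and $\gamma$ from its class. Customer $j$ arrives at a fixed time $r_j\ge0$ and requires $S_j=U_j/\mu_j$ units of service, where the $U_j$ are independent unit exponentials. Random arrivals that are independent of the $U_j$ are covered by conditioning.

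One server works at unit speed. It may preempt and may split its effort. Policies are non-anticipative and observe completions continuously. For class $i$ at time $t$, let $X_i(t)$ be the number of customers present, $W_i(t)$ their remaining work, and $T_i(t)$ the service given so far. For a discount rate $\alpha\ge0$, policy $\pi$ has cost

$$J^\pi(\mu)=\mathbb E\int_0^\infty e^{-\alpha t}\sum_i c_iX_i(t)\,dt .$$

A star refers to the *informed $c\mu$ rule*, which gives preemptive priority to larger $\gamma_i$ and breaks ties by class number. All policies we analyze serve each class in order of arrival. By memorylessness, for any event $A$ determined by the history at time $t$,

$$\mathbb E[c_iX_i(t)\mathbf 1_A]=\mathbb E[\gamma_iW_i(t)\mathbf 1_A]. \tag{1}$$

### 3.1. Two Learning Policies

Give the classes independent priors, each either finitely supported or gamma. Let $K_i(T)$ be the number of class $i$ completions within its first $T$ units of service. Let $\phi_i(T)$ be the resulting posterior mean of $\mu_i$. It decreases continuously between completions and jumps up at completions. A gamma prior with shape $a>0$ and rate $b\ge0$ gives

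$$\phi_i(T)=\frac{K_i(T)+a}{T+b}.$$

We allow the improper case $b=0$, and call $(a,b)=(1,0)$ the *flat prior*.

**Definition 1 (E$c\mu$ and RM Rules).** *The E$c\mu$ rule serves non-empty classes with the largest $c_i\phi_i(T_i(t))$. The running-minimum (RM) rule serves non-empty classes with the largest $L_i(T_i(t))$, where*

$$L_i(T)=\inf_{0\le u\le T}c_i\phi_i(u).$$

Neither rule idles while customers are present. In a tie, a class whose index is locally constant can be served alone. Otherwise effort is shared so that the tied indices fall together. Our results do not depend on how ties are resolved.

**Proposition 1 (Equivalence in Clearing Systems).** *If all customers arrive at time zero, the E$c\mu$ rule is an RM rule.*

### 3.2. Relation to Percentile Optimization

Our guarantees take the form $J^\pi(\mu)\le\rho J^*(\mu)$ for all $\mu$ in the ambiguity set. Bren and Saghafian (2018) instead draw a prior $\mathbf B$ at random, and minimize the $(1-\epsilon)$-quantile of $\int J^\pi(\mu)\,\mathbf B(d\mu)$.

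Every policy $\pi'$ has $J^{\pi'}\ge J^*$, so our guarantee gives $J^\pi\le\rho J^{\pi'}$ pointwise. Averages and quantiles preserve this inequality. Hence $\pi$ is within a factor $\rho$ of the percentile optimum, simultaneously for every optimism level $\epsilon$ and every distribution of $\mathbf B$.

## 4. The Ratchet Effect and Its Repair

**Theorem 1 (Ratchet Effect).** *Let $\alpha=0$, and let every true rate equal 1. Give every class the same prior, which is either (a) finitely supported, with positive mass on 1 and on some smaller rate, or (b) gamma. There is a $\kappa>0$, depending on the prior, such that the following hold.*

*(i) For every large $n$, some system with at most $n$ classes has $J^{\mathrm Ec\mu}\ge e^{\kappa n/\ln n}J^*$.*

*(ii) For every large $N$, some system with at most $N$ customers has $J^{\mathrm Ec\mu}\ge N^{1/4-o(1)}J^*$.*

*On each of these systems, the ratio is continuous as $\alpha\downarrow0$.*

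The mechanism is simple. Suppose a backlog sits in one class, and a slightly more expensive class arrives. If the new class is briefly underestimated, the server clears the old class first. The backlog has now moved to the new class, at a small extra cost. The estimate of that class then recovers, so it can displace the next, still more expensive arrival. Repeating this moves the backlog up an arbitrarily long ladder of costs, while the informed rule leaves it at the bottom.

An index that never increases cannot behave in this way.

**Lemma 1 (Monotone Index Inequality).** *Let each class have a positive, continuous, non-increasing index $L_i(T)$, finite for $T>0$. Suppose a non-idling server of speed $\sigma$ serves only classes of largest index. Fix $t$. Let $\ell(v)$ be the largest index among non-empty classes at time $v$, or zero if there are none, and put $f(s)=\inf_{s\le v\le t}\ell(v)$. Then for any schedule $T'$ of speed $\sigma'$ with the same arrivals and service requirements,*

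$$\sum_iL_i(T_i(t))\,\big(T_i(t)-T_i'(t)\big)\ \ge\ (\sigma-\sigma')\int_0^tf(s)\,ds, \tag{2}$$

*where the sum is over classes with an arrival before $t$.*

At equal speeds, (2) says that the realized schedule is optimal for the weights that the indices have reached by time $t$. Thus, earlier errors do not compound.

**Proposition 2 (Bounded Ambiguity).** *Suppose that, for each class, the true rate and the support of the prior lie in an interval whose endpoints have ratio at most $\Delta$. Then $J^{\mathrm{RM}}\le\Delta^2J^*$ for all arrivals and all $\alpha\ge0$.*

For example, take the ambiguity set $\{0.99,1\}$ with equal prior weights. The RM rule is always within 2.1% of the informed cost. By Proposition 1, so is the E$c\mu$ rule in every clearing system. With arrivals, the loss of the E$c\mu$ rule is unbounded.

## 5. Asymptotically Tight Bounds

We now place no restriction on the rates. Throughout, $C$ denotes an absolute constant that may change from line to line.

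**Theorem 2 (Price of Ambiguity with Arrivals).** *For all sufficiently large $N$ and every $\alpha\ge0$:*

*(i) On every system with at most $N$ customers, and for every $\mu$, the RM rule with the flat prior satisfies*

$$J^{\mathrm{RM}}\le\left(\tfrac12\ln N+3\ln\ln N+3\right)J^*.$$

*(ii) There is a system with $N$ customers, $N$ classes and unit costs in which every policy has, for some $\mu$,*

$$J^\pi\ge\left(\tfrac12\ln N-3\ln\ln N-C\right)J^*.$$

*This holds even for randomized policies that know all arrival times.*

The rule in part (i) has no parameters and does not need to know $N$. Its index is the running minimum of $c_i(K_i+1)/T_i$.

The constant $\frac12$ has the following source. A class is underestimated by a factor $\Lambda$ with probability about $e^{-\Lambda}$. Smaller errors cost at most a factor $1+\Lambda$. Larger errors become harmless once $e^{-\Lambda}$ falls below $N^{-1/2}$, which is the relative size of the random fluctuations in the total work.

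Part (i) also applies if every customer is treated as a separate class, since this leaves $J^*$ unchanged. In a clearing system, this *customer-level rule* shares effort in proportion to the costs $c_j$.

**Theorem 3 (Price of Ambiguity in Clearing Systems).** *Let $\alpha=0$. In every clearing system, and for every $\mu$, the customer-level rule costs at most $\frac\pi2J^*$. For each $\rho<\pi/2$, there is a clearing system with unit costs and finite ambiguity sets in which every policy costs more than $\rho J^*$ for some $\mu$.*

## 6. Congested Systems

The lower bounds above use classes with a single customer. When queues are long, learning should pay. Define

$$B^*=\mathbb E\int_0^\infty e^{-\alpha t}\sum_ic_i\mathbf 1\{X_i^*(t)>0\}\,dt .$$

This is the cost of one extra customer in each non-empty queue of the informed system.

**Theorem 4 (Optimistic Priors).** *Let $\alpha\ge0$.*

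*(i) Let $N\ge2$ and $0<\delta\le1$. On every system with at most $N$ customers, the RM rule with gamma prior $(a,b)=(1+36\delta^{-1}\ln N,\,0)$ satisfies*

$$J^{\mathrm{RM}}\le(1+\delta)J^*+C\,\frac{\ln N}{\delta}\,B^*\qquad\text{for every }\mu .$$

*(ii) Fix $0<\delta\le1/32$, and let $N$ be sufficiently large. If a policy satisfies $J^\pi\le(1+\delta)J^*+\beta B^*$ on every system with at most $N$ customers and for every $\mu$, then $\beta\ge\ln N/(2000\,\delta)$.*

The ratio $\bar X=J^*/B^*$ is a cost-weighted average length of a non-empty queue. If $\bar X\ge\ln N$ and $\delta$ is of order $\sqrt{\ln N/\bar X}$, the relative loss is of that same order. This holds even in overload. The prior that achieves it credits each class with $a$ completions before any service has been given.

## 7. Conclusion

Two readings of the E$c\mu$ rule agree in clearing systems and separate sharply under arrivals. Following the current estimate permits losses that grow almost exponentially with the number of classes. Following the lowest estimate, from a flat prior, attains the best worst-case factor to first order.

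These results have limits. Theorem 1 uses a designed arrival pattern and fixed true rates, so it does not describe stationary traffic or an average over the prior. The RM rule can keep a wrong order forever, so it does not inherit the bounded regret of the empirical $c\mu$ rule. Finally, we have not determined the best factor as a function of $n$ alone, nor the exact constant for discounted clearing systems.

## Appendix: Proofs

We write $T_j$ for the service received by customer $j$, and $G_{i,m}$ for the sum of the $U_j$ over the first $m$ customers of class $i$. When $t$ is fixed, $L_i$ means $L_i(T_i(t))$.

We often use the following standard fact. Suppose the work brought by successive arrivals is perturbed by independent centered variables with total variance $v$. Let $M$ be the largest absolute partial sum of the perturbations. Then the workload of a non-idling queue changes by at most $2M$ at all times, and $\mathbb EM^2\le4v$ by Doob's inequality.

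### A.1. Propositions 1 and 2, and Lemma 1

**Proof of Proposition 1.** Suppose the E$c\mu$ rule serves class $i$ at time $t$, while class $k$ is non-empty. Then $k$ has been non-empty throughout $[0,t]$. Whenever $i$ was served, $c_i\phi_i$ was at least the current value of $c_k\phi_k$, and hence at least $L_k(T_k(t))$. Since $\phi_i$ changes only through service and is right-continuous, $L_i(T_i(t))\ge L_k(T_k(t))$. ∎

**Proof of Lemma 1.** The function $f$ is non-decreasing. Let customer $j$ belong to class $i$. We make three observations.

(a) If $j$ is present at $t$, then $f(r_j)\ge L_i$. Indeed, class $i$ is non-empty on $[r_j,t]$, with index at least $L_i$.

(b) If $T_j(t)>0$, then $f(r_j)\le L_i$. Indeed, class $i$ is served at times $v\in[r_j,t]$ with $T_i(v)$ arbitrarily close to $T_i(t)$. At those times $\ell(v)=L_i(T_i(v))$.

(c) If $j$ is served at time $v\le t$, then $f(r_j)=f(v)$. Indeed, $\ell\ge L_i(T_i(v))=\ell(v)$ on $[r_j,v]$.

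Since $f(v)=0$ when the server idles, (c) gives $\sum_jf(r_j)T_j(t)=\sigma\int_0^tf$. No schedule serves a customer before it arrives. So for every non-decreasing $g\ge0$,

$$\sum_jg(r_j)T_j'(t)\le\sigma'\int_0^tg. \tag{3}$$

If $T_j<T_j'$, then (a) applies, and if $T_j>T_j'$, then (b) applies. In both cases $L_i(T_j-T_j')\ge f(r_j)(T_j-T_j')$. Sum over $j$ and use (3) with $g=f$. ∎

At equal speeds $T_i-T_i^*=W_i^*-W_i$, so (2) gives

$$\sum_iL_i(W_i-W_i^*)_+\le\sum_iL_i(W_i^*-W_i)_+ . \tag{4}$$

**Proof of Proposition 2.** We have $\gamma_i/\Delta\le L_i\le\Delta\gamma_i$. By (2),

$$\sum_i\gamma_iW_i\le\Delta\sum_iL_iW_i\le\Delta\sum_iL_iW_i^*\le\Delta^2\sum_i\gamma_iW_i^*.$$

Apply (1) and integrate. ∎

### A.2. Proof of Theorem 1

**The estimates.** Extend the service times of each class to an infinite i.i.d. sequence, so that $K_i$ is a unit Poisson process. If the first service is long enough, $\phi_i$ falls below 1. So we can choose $\theta<\theta'<1$ with

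$$q=\mathbb P(\phi_i(T)<\theta\text{ for some }T)>0 .$$

On this event, we say that class $i$ *dips*. Put $g=\theta'/\theta>1$ and $\tau_i=\sup\{T:\phi_i(T)<\theta'\}$, with $\sup\emptyset=0$.

There are $\zeta,T_0>0$ such that $\phi_i(T)\ge\theta'$ whenever $T\ge T_0$ and $K_i(T)\ge(1-\zeta)T$. For a gamma prior this is immediate. For a finite prior, the posterior odds of a rate $u<1$ against 1 are proportional to $u^{K_i(T)}e^{(1-u)T}$, and $\ln u+1-u<0$. Chernoff's bound now gives $\mathbb E\tau_i<\infty$. Call class $i$ *settled* once it has received more than $\tau_i$ units of service.

**The system.** For a large integer $k$, put

$$m=\lceil q^{-1}\ln(10k)\rceil,\quad n_0=km+1,\quad d=\lceil n_0g^k\rceil,\quad D=d^3,\quad H=d^4,\quad s=\frac{D}{4n_0}.$$

Let $t_0=0$ and $t_i=(i-1)D+is$ for $1\le i\le n_0$.

- Each class $i=0,\dots,n_0-1$ sends one batch of $D$ customers at time $t_i$.
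- Class 0 has cost 1. For $1\le l\le k$, classes $(l-1)m+1,\dots,lm$ form *level* $l$ and have cost $g^l$.
- A last class, of cost $g^k$, sends $H$ customers at unit spacing from time $t_{n_0}$.

The number of customers is $N=n_0D+H\le2d^4$.

Let $M$ be the largest absolute partial sum of the $S_j-1$, in order of arrival. Consider the event that $M<s/4$, that $\tau_i\le s/4$ for all $i<n_0$, and that every level contains a class that dips. By the inequalities of Kolmogorov and Markov, it fails with probability at most

$$\frac{16N}{s^2}+\frac{4n_0\,\mathbb E\tau_0}{s}+k(1-q)^m\le\frac1{10}+o(1).$$

**Cost of the E$c\mu$ rule.** Work on this event. Up to time $t_{n_0}+H$, the work that has arrived exceeds the elapsed time by at least $3D/4-M\ge D/2$. So the server is always busy, and the workload is at least $D/2$.

Just before $t_i$, for $i\ge1$, the workload is at most $D-s+M$. Each earlier class brought at least $D-2M$ units of work, so it has received at least $s-3M>s/4$ units of service. Thus *every earlier class is settled at time $t_i$*.

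We claim that all classes of cost below $g^l$ are empty at time $t_{lm+1}$. This is vacuous for $l=0$. Suppose it holds for $l-1$, and let $i$ be a class of level $l$ that dips. By right-continuity, $\phi_i<\theta$ on a subinterval of $[0,\tau_i]$ of positive length. Class $i$ is settled by $t_{i+1}$. Hence, at some time in $[t_i,t_{i+1})$, it is served with index below $g^l\theta=g^{l-1}\theta'$. Any earlier class that is non-empty at that time is settled and has cost at least $g^{l-1}$, so it would have a larger index. All earlier classes are therefore empty, and they stay empty. This proves the claim.

It follows that, during $[t_{n_0},t_{n_0}+H]$, all of the workload has cost $g^k$. By (1),

$$J^{\mathrm Ec\mu}\ge\tfrac12\cdot g^k\cdot\tfrac D2\cdot H=g^kd^7/4 .$$

**Cost of the informed rule.** Let $W$ be the total workload, and $W_+$ the workload outside class 0. Class 0 has the lowest priority, so $W_+$ is the workload of a queue without that class. By (1), $J^*\le\mathbb E\int(W+g^kW_+)\,dt$.

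If all service times were 1, we would have $W\le2D$ and $W_+\le D$ throughout, and $W_+\le1$ from time $t_{n_0}\le n_0D$ on. Randomness adds at most $2M$, where $\mathbb EM^2\le8d^4$. After time $t_{n_0}+H$, a workload $w$ contributes $w^2/2$ to its integral. Therefore

$$J^*\le C\,(d^7+g^kn_0d^6)\le Cd^7 .$$

The ratio is at least $g^k/C$. The system has $O(k\ln k)$ classes and $N=O(n_0^4g^{4k})$ customers. Taking the largest admissible $k$ gives (i) and (ii). Continuity as $\alpha\downarrow0$ follows from monotone convergence. ∎

### A.3. Two Lemmas on the Informed Rule

Put $b_j=c_je^{-\alpha r_j}\min(1/\mu_j,1/\alpha)$, and define

$$Q=\int_0^\infty e^{-\alpha t}\sum_jc_j(1+U_j)\,\mathbf 1\{j\text{ is present at }t\text{ under the informed rule}\}\,dt .$$

**Lemma 2 (Moments and Slowdown).** *We have $\sum_jb_j\le2J^*$ and $\|Q\|_2\le33NJ^*$. Let $N$ be large and $\eta=(N\ln N)^{-1/2}$. Then the cost $J'$ of the informed rule at speed $1-2\eta$ is at most $CJ^*$.*

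*Proof.* Customer $j$ stays for at least $S_j$. So it costs at least $c_je^{-\alpha r_j}/(\mu_j+\alpha)\ge b_j/2$.

While $j$ is present, the server works on some customer $k$ with $\gamma_k\ge\gamma_j$, possibly $j$ itself. The discounted time spent in this way on a given $k$ is at most

$$e^{-\alpha\max(r_j,r_k)}(1+U_k)\min(1/\mu_k,1/\alpha).$$

Either $c_j\le c_k$ or $\mu_k\ge\mu_j$. Hence

$$Q\le\sum_{j,k}(1+U_j)(1+U_k)(b_j+b_k).$$

The bound on $\|Q\|_2$ follows from $\mathbb E(1+U_j)^4=65$.

Slowing the server to speed $1-x$, where $x=2\eta$, is the same as multiplying all rates by $1-x$. This preserves the priority order. So $J'=\mathbb E[Q_0R]$, where $Q_0\le Q$ is the realized informed cost and $R=\prod_j(1-x)e^{xU_j}$. Take $p=\ln N$, so that $px\le1/2$. Then

$$\mathbb ER^p\le\left(\frac{(1-x)^p}{1-px}\right)^N\le e^{Np^2x^2},$$

and so $\|R\|_p\le e^4$. By Hölder's inequality and interpolation,

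$$J'\le e^4\|Q_0\|_1^{1-2/p}\|Q_0\|_2^{2/p}\le e^4(33N)^{2/p}J^*\le CJ^*.\qquad∎$$

**Lemma 3 (Charging).** *Let $T$ be the schedule of the RM rule with the flat prior, and $T'$ that of the informed rule, each at any speed. Then at every time $t$,*

$$\mathbb E\sum_iL_i(T_i-T_i')_+\le\mathbb E\sum_ic_iX_i'(t).$$

*Proof.* Both rules serve each class in order of arrival. So $(T_i-T_i')_+$ is the sum of $d_j=(T_j-T_j')_+$ over the customers of class $i$.

Let $j$ be the $m$-th such customer. Let $A$ be the total requirement of its $m-1$ predecessors, and $w\ge d_j$ its remaining work under $T'$. If $d_j>0$, then $A+d_j\le T_i$ and $A+d_j\le A+S_j$. So $L_i\le L_i(A+d_j)\le c_im/(A+d_j)$. Hence

$$L_id_j\le c_i\,m\,\frac{w}{A+w}\,\mathbf 1\{w>0\}.$$

Under $T'$, customers follow a fixed priority order. Let $\tau$ be the service capacity that higher-priority customers leave unused during $[r_j,t]$. It does not depend on $S_j$, and it is non-increasing in the other requirements. Also $w=(S_j-\tau)_+$.

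Given the other requirements, the last display therefore has expectation $c_ie^{-\mu_i\tau}\psi(A)$. Here $\psi(x)=m\,\mathbb E[S/(x+S)]$, with $S$ exponential of rate $\mu_i$. By symmetry, $\mathbb E\psi(A)=1$.

The factor $e^{-\mu_i\tau}$ is non-decreasing in the other requirements, and $\psi(A)$ is non-increasing in them. Such functions of independent variables have non-positive covariance (Harris (1960)). So $\mathbb E[L_id_j]\le c_i\mathbb Ee^{-\mu_i\tau}=c_i\mathbb P(w>0)$. Sum over $j$. ∎

### A.4. Proof of Theorem 2

**Part (i).** Let $\Lambda=\lceil\frac12\ln N+3\ln\ln N\rceil$ and $\eta=(N\ln N)^{-1/2}$. Let $h^*(t)$ and $h'(t)$ be the expected cost rates of the informed rule at speeds $1$ and $1-2\eta$. Put $Z_i=\max_mG_{i,m}/m$, so that $L_i\ge\gamma_i/Z_i$ at all times. Fix $t$, and consider only customers with $r_j<t$.

*Step 1: Moderate underestimates.* The event $A_i=\{L_i\ge\gamma_i/\Lambda\}$ is determined by the history at time $t$. On it, $\gamma_iW_i\le\gamma_iW_i^*+\Lambda L_i(W_i-W_i^*)_+$. By (1), (4) and Lemma 3,

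$$\mathbb E\sum_ic_iX_i(t)\mathbf 1_{A_i}\le(1+\Lambda)\,h^*(t). \tag{5}$$

Outside $A_i$ we have $Z_i>\Lambda$. It remains to bound the cost of such classes.

*Step 2: A slower copy.* Run the RM rule at speed $1-\eta$, and let $f$ be the function of Lemma 1 for this run. Comparing it with the informed rule at speed $1-2\eta$, Lemmas 1 and 3 give

$$\eta\,\mathbb E\int_0^tf\le h'(t).$$

For $u\ge2$, define the event

$$H_j(u)=\{f((r_j+t)/2)\ge\gamma_j/u\}.$$

Let $x_j$ be the probability that $j$ is present at $t$ under the informed rule at unit speed. By memorylessness, $c_j=c_jx_j+\gamma_j\mathbb ET_j^*(t)$. The deterministic vector $(\mathbb ET_j^*(t))_j$ satisfies (3) with $\sigma'=1$. Applying it on each sample path with $g(s)=f((s+t)/2)$ gives

$$\sum_jc_j\mathbf 1_{H_j(u)}\le h^*(t)+u\sum_jg(r_j)\,\mathbb ET_j^*(t)\le h^*(t)+2u\int_0^tf .$$

Therefore

$$\sum_jc_j\mathbb P(H_j(u))\le h^*(t)+\frac{2u}{\eta}h'(t). \tag{6}$$

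*Step 3: Removing the bad samples.* Fix a customer $j$ of class $i$, and integers $u>\Lambda$ and $m\ge1$. Let $F$ be the event that $j$ is present at $t$ under the RM rule at unit speed, that $Z_i\le u$, and that $G_{i,m}>(u-1)m$. Put $q_u=(u-1)e^{2-u}$. Chernoff's bound gives $\mathbb P(G_{i,m}>(u-1)m)\le q_u^m$. We claim that

$$\mathbb P(F)\le q_u^m\left(\mathbf 1\Big\{t-r_j<\frac{2um}{\eta\mu_i}\Big\}+2^m\,\mathbb P(H_j(u))\right). \tag{7}$$

We may assume $t-r_j\ge2um/(\eta\mu_i)$. Put $y=\gamma_i/u$. For each class, call the initial part of its work on which its index is at least $y$ its *$y$-work*. This part depends only on the requirements of that class. At any speed, the RM rule gives $y$-work absolute priority, and $\ell\ge y$ whenever $y$-work is present. Let $A[s,v]$ be the amount of $y$-work that arrives in $[s,v]$.

On $F$, all work of class $i$ is $y$-work, so $y$-work is present throughout $[r_j,t]$. Let $s\le r_j$ be the start of that busy period. Then $A[s,v]>v-s$ for all $v\in[r_j,t]$.

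Form a *modified system* by replacing the first $m$ unit exponentials of class $i$ with independent copies. Suppose that $F$ occurs and that all these copies are at most 1. Their sum is at most $m<G_{i,m}$. So the modified system also has $Z_i\le u$, and all its class $i$ work is again $y$-work. At most $G_{i,m}/\mu_i\le um/\mu_i$ units of work have been removed.

Run the modified system at speed $1-\eta$. At any time $v\in[(r_j+t)/2,\,t]$, its backlog of $y$-work is at least

$$A[s,v]-\frac{um}{\mu_i}-(1-\eta)(v-s)>\eta(v-s)-\frac{um}{\mu_i}\ge0 .$$

So $H_j(u)$ holds in the modified system.

The modified system has the original distribution and is independent of $G_{i,m}$. The copies are independent of $F$. Thus

$$(1-e^{-1})^m\,\mathbb P(F)\le q_u^m\,\mathbb P(H_j(u)),$$

which proves (7).

*Step 4: Summation.* If $j$ is present and $Z_i>\Lambda$, then $F$ occurs for $u=\lceil Z_i\rceil$ and some $m$. Multiply (7) by $c_je^{-\alpha t}$, integrate over $t>r_j$, and sum over $j$, $m$ and $u$. The indicator in (7) integrates to at most $2umb_j/\eta$. By (6) and Lemma 2, the cost not counted in (5) is at most

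$$\sum_{u>\Lambda}\sum_{m\ge1}\left[q_u^m\frac{4um}{\eta}J^*+(2q_u)^m\Big(J^*+\frac{2u}{\eta}J'\Big)\right]\le\frac{C\Lambda^2e^{-\Lambda}}{\eta}J^*\le\frac{C}{\sqrt{\ln N}}J^*.$$

Adding the discounted integral of (5) proves (i).

**Part (ii).** First let $\alpha=0$. Customer $j$ forms its own class and arrives at time $j$, for $j=1,\dots,N$. Put

$$q=\frac{\ln N}{\sqrt N},\qquad p=(\ln N)^2,\qquad\Lambda=\tfrac12\ln N-3\ln\ln N .$$

Independently, each customer is *slow*, with rate $1/p$, with probability $q$. Otherwise it is *fast*, with rate 1. We average all costs over these rates.

Fix a policy and a time $t\le N$, and put $k=\lfloor t\rfloor$. Let $\tau_j$ be the service that $j$ would receive by time $t$ if it never completed. Then $T_j(t)=\min(S_j,\tau_j)$, and $\tau_j$ is independent of the rate and the requirement of $j$.

Put $x=\sum_{j\le k}\mathbb Ee^{-\tau_j}$. The expected number of fast customers present is $(1-q)x$. The expected service given to fast customers is $(1-q)(k-x)$.

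Let $\lambda=p(1-e^{-\Lambda/p})\in[\Lambda-1,\Lambda]$. A slow customer with $\tau_j\ge\Lambda$ receives expected service at least $\lambda$. By Markov's inequality, $\sum_j\mathbb P(\tau_j<\Lambda)\le e^\Lambda x$. The total service is at most $k+1$, so

$$(1-q)(k-x)+q\lambda(k-e^\Lambda x)\le k+1 .$$

Since $q\lambda e^\Lambda\le1/\ln N$, this gives $x\ge(q(\Lambda-2)k-1)/(1+1/\ln N)$. Integrating over $[0,N]$, the policy costs at least $(\Lambda-C)qN^2/2$.

Now consider the informed rule. Up to time $N$, slow customers cost at most $qN^2/2$. The fast workload is at most that of a queue in which all customers are fast. This is at most $1+2M$, with $\mathbb EM^2\le4N$. So fast customers cost $O(N^{3/2})$ up to time $N$.

The number $X$ of customers left at time $N$ has $\mathbb EX^2=O(N+q^2N^2)$, and clearing them costs at most $p\,\mathbb EX^2$. The informed cost is thus at most $(1+C/\ln N)\,qN^2/2$. The ratio of the averages is at least $\Lambda-C$, so some $\mu$ attains this ratio.

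For $\alpha>0$, shrink all arrival times and mean service times by a common factor, until the discount factor at the last arrival is at least $1-1/N$. The lower bound used only times up to that arrival, and discounting can only lower the informed cost. ∎

### A.5. Proof of Theorem 3

**Upper bound.** Under the customer-level rule, customer $j$ completes at time $\sum_kc_k\min(S_j/c_j,S_k/c_k)$. Each $S_j/c_j$ is exponential with rate $\gamma_j$. Define

$$A=\tfrac12\sum_j\frac{c_j}{\mu_j},\qquad R(x)=\sum_jc_je^{-\gamma_jx},\qquad F(x)=\sum_jc_j\mathbf 1\{\gamma_jx<1\}.$$

With norms taken in $L^2(0,\infty)$, the two costs are

$$J=2A+\sum_{j\ne k}\frac{c_jc_k}{\gamma_j+\gamma_k}=A+\|R\|^2,\qquad J^*=2A+\sum_{j<k}\frac{c_jc_k}{\max(\gamma_j,\gamma_k)}=A+\tfrac12\|F\|^2 .$$

For a unit exponential $U$, we have $R(x)=\mathbb EF(x/U)$. Minkowski's inequality gives

$$\|R\|\le\mathbb E\sqrt U\,\|F\|=\tfrac{\sqrt\pi}2\|F\|.$$

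Hence $J\le\frac\pi2J^*$.

**Lower bound.** Take $N$ single-customer classes with unit costs. Draw their rates independently from a finitely supported distribution. The survival function $\bar G(x)=\mathbb Ee^{-\mu x}$ of a requirement is log-convex.

The cost of any policy is at least $\sum_{j<k}D_{jk}$, where $D_{jk}$ is the service given to $j$ and $k$ before either completes. Condition on the other requirements and on the policy's randomization. Until one of the two completes, $(T_j,T_k)$ follows a fixed path $(x(s),y(s))$ with $x(s)+y(s)=s$. If the cost is finite, this path is defined for all $s\ge0$. So, with $\mu,\mu'$ two independent rates,

$$\mathbb ED_{jk}=\mathbb E\int_0^\infty\bar G(x(s))\bar G(y(s))\,ds\ge\int_0^\infty\bar G(s/2)^2\,ds=\mathbb E\frac2{\mu+\mu'} .$$

The average informed cost is $\binom N2\mathbb E[1/\max(\mu,\mu')]+O(N)$.

If $\sqrt\mu$ is uniform on $[h,1]$, these two expectations are $\pi\ln(1/h)+O(1)$ and $2\ln(1/h)+O(1)$ as $h\downarrow0$. Choose $h$ small, approximate this distribution by a finite one, and then take $N$ large. ∎

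### A.6. Proof of Theorem 4

**Part (i).** Put $\omega=\delta/3$, so that $\omega(a-1)=12\ln N$. Define

$$Z=\max\Big(1,\ \max_{i,m}\frac{G_{i,m}}{m-1+a}\Big),\qquad\xi=\max\Big(0,\ \max_{i,m}\big(m-(1+\omega)G_{i,m}\big)\Big).$$

Then

$$\frac{\gamma_i}{Z}\le L_i\le(1+\omega)\gamma_i+\frac{c_i(a+\xi)}{T_i}.$$

We also have $(W_i^*-W_i)_+=(T_i-T_i^*)_+\le T_i\mathbf 1\{X_i^*>0\}$. Write $W_i=\min(W_i,W_i^*)+(W_i-W_i^*)_+$ and apply (4). This gives

$$\sum_i\gamma_iW_i\le Z\Big[(1+\omega)\sum_i\gamma_iW_i^*+(a+\xi)\sum_ic_i\mathbf 1\{X_i^*>0\}\Big]. \tag{8}$$

For $z>1$, the sequences $z^{-m}e^{(1-1/z)G_{i,m}}$ and $(1+\omega)^me^{-\omega G_{i,m}}$ are mean-one martingales in $m$. Use the maximal inequality, together with $\ln z\le z-1$ and $\ln(1+\omega)\ge\omega/(1+\omega)$, to get

$$\mathbb P(Z>z)\le Ne^{-(z-1)(a-1)},\qquad\mathbb P(\xi>x)\le Ne^{-\omega x/2}.$$

Hence $\|Z\|_8\le C$ and $\|\xi\|_8\le Ca$. Moreover, the event $\{Z\le1+\omega,\ \xi\le2(a-1)\}$ fails with probability at most $2N^{-11}$.

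Integrate (8) against $e^{-\alpha t}$, take expectations, and use (1). The event above contributes at most $(1+\delta)J^*+6aB^*$. The discounted integrals of both sums on the right of (8) are at most $Q$. By Hölder's inequality and Lemma 2, the complement therefore contributes at most

$$(2N^{-11})^{1/4}\,\|Z(2+a+\xi)\|_4\,\|Q\|_2\le CaN^{-7/4}J^*.$$

This is at most $CaB^*$, because $J^*\le NB^*$.

**Part (ii).** As in Theorem 2(ii), rescaling time reduces the claim to $\alpha=0$. Put

$$\omega=8\delta\le\tfrac14,\qquad q=N^{-1/4},\qquad D=\Big\lfloor\frac{\ln N}{16\omega^2}\Big\rfloor,\qquad n=\lfloor N/D\rfloor .$$

Class $i\le n$ has unit cost and sends $D$ customers at time $i(1-q)D$. Independently, each class is slow, with rate $1-\omega$, with probability $q$. Otherwise it is fast, with rate 1. We again average over the rates.

Fix a time $t$ no later than the last arrival, and suppose $k\ge1$ classes have arrived. Let $X(t)$ be the total number of customers present, and $T_{\rm s}$ the service given to slow classes. Counting expected completions gives

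$$\mathbb EX(t)\ge kD-t+\omega\,\mathbb ET_{\rm s}\ge qkD-D+\omega\,\mathbb ET_{\rm s}. \tag{9}$$

Suppose $\mathbb EX(t)\le2qkD$. Let $F_i$ be the event that at least $D/2$ customers of class $i$ remain. The average of $\mathbb P(F_i\mid i\text{ fast})$ over $i\le k$ is then at most $8q$.

For the $D$ requirements of one class, the likelihood ratio of slow to fast has second moment

$$\Big(\frac{(1-\omega)^2}{1-2\omega}\Big)^D\le e^{2\omega^2D}\le N^{1/8}.$$

By Cauchy–Schwarz, the average of $\mathbb P(F_i\mid i\text{ slow})$ is at most $(8qN^{1/8})^{1/2}\le1/2$. So at least $qkD/4$ slow customers complete in expectation, and $\mathbb ET_{\rm s}\ge qkD/4$. By (9),

$$\mathbb EX(t)\ge(1+2\delta)\,qkD-D .$$

This bound also holds when $\mathbb EX(t)>2qkD$. Integrating, every policy costs at least $(1+2\delta-o(1))\,qN^2/2$.

Under the informed rule, slow customers cost at most $(1+o(1))qN^2/2$ up to the last arrival. Fast work arrives at mean rate 1, with variance at most $2D^2$ per batch. So its workload has second moment $O(ND)$, and it costs $O(N^{3/2}D^{1/2})$ over this period. Clearing the system afterwards costs $O(ND+q^2N^2)$. Hence the average of $J^*$ is at most $(1+o(1))qN^2/2$.

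At any time, at most one fast class and one slow class are partly served. The expected time until the system finally empties is $O(N)$. So, on average, $B^*\le J^*/D+O(N)$.

Averaging the assumed guarantee now gives

$$1+2\delta-o(1)\le(1+o(1))\,(1+\delta+\beta/D).$$

Thus $\beta\ge(1-o(1))\,\delta D$, which exceeds $\ln N/(2000\,\delta)$ for large $N$. ∎
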